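# Optimal Hamiltonian sparsity testing and faster sparse learning through parallel coefficient queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the total evolution time needed to test whether a Hamiltonian of spectral norm at most $L$ is $M$-sparse or $\epsilon$-far from $M$-sparse. With forward evolution only, it is $\widetilde\Theta(\sqrt M/\epsilon+L/\epsilon^2)$. The best previous upper bound was $\widetilde O(LM/\epsilon^2)$. We also strengthen the $\widetilde O(M/\epsilon)$ learning theorem of Sinha and Tong. In time $\widetilde O(\sqrt M/\epsilon)$ we learn every coefficient of an $M$-sparse Hamiltonian to error $\epsilon$. In the same time we learn, for every $m$, its distance from the $m$-sparse Hamiltonians, up to additive error $\epsilon$ and any fixed relative error. No bound depends on the number of qubits.

## 1 Introduction

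A Hamiltonian is $M$-sparse if at most $M$ of its Pauli coefficients are nonzero. Such a Hamiltonian can be learned efficiently from its dynamics without any locality assumption. This makes it important to know both the cost of learning it and the cost of checking that it is sparse. We measure cost by the total time spent under the unknown evolution.

Heisenberg-limited learning was first achieved for many-body Hamiltonians with known low-intersection structure [2]. For general $M$-sparse Hamiltonians and $\ell^\infty$ error $\epsilon$, Zhao [3] obtained time $\widetilde O(M/\epsilon)$ with time reversal, and Hu et al. [4] obtained $\widetilde O(M^2/\epsilon)$ without it. Sinha and Tong [1], and independently Abbas et al. [5], reached $\widetilde O(M/\epsilon)$ with forward evolution. Later work treats Hamiltonians of bounded norm [6], dense Hamiltonians [7] and $k$-local Hamiltonians [8].

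Let $\Delta_m$ be the normalized Frobenius distance from $H$ to the $m$-sparse Hamiltonians. Theorem 2 gives a learner with total evolution time $\widetilde O(\sqrt M/\epsilon)$. It attains $\ell^\infty$ error $\epsilon$, and it also estimates every $\Delta_m$ to within $\beta\Delta_m+\epsilon$, for any fixed $\beta>0$. The second guarantee does not follow from the first: an $\ell^\infty$ error of $\epsilon$ determines $\Delta_m$ only to about $\sqrt M\epsilon$. Obtaining it from the learner of [1] would take time $\widetilde O(M^{1.5}/\epsilon)$.

Sparsity testing asks whether $\Delta_M=0$ or $\Delta_M\ge\epsilon$, given $\|H\|\le L$. Following [9], Sinha and Tong [1] gave a tester with time $\widetilde O(LM^{1.5}/\epsilon+LM/\epsilon^2)$. Kale and Kallaugher [10] recently improved this to $\widetilde O(LM/\epsilon^2)$. They also proved a lower bound of $\Omega(L/\epsilon^2)$, building on [11] (see also [12]). The problem of finding an optimal lower bound was raised in [11].

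Theorems 3 and 4 close this gap: the complexity is
$$\widetilde\Theta\Big(\frac{\sqrt M}{\epsilon}+\frac{L}{\epsilon^2}\Big).$$
For $M\le L^2/\epsilon^2$, sparsity testing therefore costs no more, up to logarithms, than testing whether $H=0$. Our tester is tolerant for any fixed ratio between the two thresholds. It cannot proceed by learning $H$ in Frobenius norm, which takes time $\Omega_k(M^{1-1/(2k)}/\epsilon)$ already for $k$-local Hamiltonians [8].

Both algorithms count Pauli terms coherently without identifying them. We first show that independent queries to single coefficients can be answered together, at a cost that adds in quadrature (Lemma 2). We then encode a smoothed count in an eigenphase and measure it on many copies at once (Theorem 1).

Several ideas come from earlier work.

- The sampler in Lemma 1 is that of [10], which builds on [3, 13].
- Extrapolating an engineered eigenphase was used for Hamiltonian learning by Shin and Tong [8].
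- Entangling many shallow circuits follows parallel amplitude estimation [14].
- Concentration of random linear combinations is used in a similar way in quantum gradient estimation [15], and early stopping comes from variable-time search [16].
- The learner combines residual cancellation, as in [4], with Maurey's sampling argument [17].
- The lower bound is a Fourier analogue of moment matching [18].

We optimize evolution time only. Our algorithms use many ancillas, general known gates and very short evolution steps, and we claim no improvement in those resources. Unlike [10], we do not treat a vanishing relative gap between the thresholds.

**Notations.** We write $H=\sum_{x\ne0}\mu_x\sigma_x$ for a traceless $n$-qubit Hamiltonian, where $\sigma_0=I$. Thus $\Delta_m$ is the $\ell^2$ norm of $\mu$ after its $m$ largest entries in magnitude are deleted. Let $\operatorname{tr}=2^{-n}\operatorname{Tr}$, $\|A\|_{(p)}=(\operatorname{tr}|A|^p)^{1/p}$ and $\|A\|_F=\|A\|_{(2)}$. The spectral norm is $\|A\|$, and $e_x$ is a standard basis vector. The Bell basis is $|x\rangle=(\sigma_x\otimes I)|\Phi\rangle$, with $|\Phi\rangle$ maximally entangled, and we call $x$ the *label*. Throughout, $\hat H$ is a known traceless Hamiltonian and $R=H-\hat H=\sum_xr_x\sigma_x$.

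An algorithm interleaves evolutions $e^{-iHt}$, $t\ge0$, with known operations on the system and ancillas. Its total evolution time is the worst-case sum of the times $t$.

Let $X=2+M+L/\epsilon$, taking $L=M$ in the learning problem. Set
$$q=\lceil C_0\log X\rceil,\qquad Q=q^4,$$
where $C_0$ is a large constant. The notation $\widetilde O$ hides powers of $q$, and constants may depend on the fixed parameters $\beta$ and $\gamma$. In units where $\epsilon=1$, all parameters passed to our subroutines, and their inverses, will be at most $(qX)^{O(1)}$. We assume this in Sections 2 and 3. A quantity is *negligible* if it is at most $2^{-\Omega(q)}X^{O(1)}$, with constants independent of $C_0$.

## 2 Bell Sampling and Coefficient Queries

We begin with two standard consequences of fast control (compare [2, 3]).

**Fact 1.** *Let $k$ range over the basis states of a finite control register. Given times $t_k\in[0,t]$ and density matrices $\rho_k$, each of the unitaries*
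$$\text{(a)}\ \sum_k|k\rangle\langle k|\otimes e^{-iRt_k},\qquad\text{(b)}\ \sum_ke^{-it\operatorname{Tr}(\rho_kH)}|k\rangle\langle k|$$
*can be implemented to any accuracy with evolution time $t$.*

*Proof.* Cut $[0,t]$ into slices of length $dt$.

For (a), split each slice into $4^n$ equal pieces. In branches that should be idle, conjugate the pieces by the $4^n$ Pauli operators, which averages $H$ to zero. In the other branches, append $e^{i\hat H\,dt}$.

For (b), in each slice prepare a purification of $\rho_k$ on fresh qubits, controlled on $k$. Evolve, undo the preparation and discard those qubits. Their amplitude to return to the initial state is $1-i\,dt\operatorname{Tr}(\rho_kH)+O(dt^2)$.

In both cases the total error vanishes as $dt\to0$. ∎

We treat these unitaries as exact from now on. The next fact is a form of the Khintchine inequality for Schatten norms [19].

**Fact 2.** *Let $A_j=z_j\sigma_{x_j}$ be independent random real multiples of Pauli operators, and let $A_j'$ be independent copies. For every integer $p\ge1$,*
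$$\mathbb E\Big\|\sum_j(A_j-\mathbb EA_j)\Big\|_{(2p)}\le\mathbb E\Big\|\sum_j(A_j-A_j')\Big\|_{(2p)}\le\Big(8p\sum_j\mathbb Ez_j^2\Big)^{1/2}.$$

*Proof.* The first inequality is Jensen's. Multiplying the $Y_j=A_j-A_j'$ by independent signs $\xi_j$ preserves their joint law. Expand the power and bound each trace by a product of spectral norms. This gives
$$\mathbb E_\xi\operatorname{tr}\Big(\sum_j\xi_jY_j\Big)^{2p}\le\mathbb E_\xi\Big(\sum_j\xi_j\|Y_j\|\Big)^{2p}\le\Big(2p\sum_j\|Y_j\|^2\Big)^p.$$
Now use Jensen's inequality and $\mathbb E\|Y_j\|^2\le4\mathbb Ez_j^2$. ∎

To sample labels, let $y_j=(1-\cos(j\pi/q))/2$ for $0\le j\le q$. Let $c_j$ be the Lagrange weights with $\sum_jc_jp(y_j)=p'(0)$ for all polynomials $p$ of degree at most $q$. Their signs alternate, so taking $p$ to be the Chebyshev polynomial $T_q(1-2y)$ gives $C:=\sum_j|c_j|=2q^2$. On a *node register* define
$$|v_{\rm in}\rangle=\sum_j\sqrt{|c_j|/C}\,|j\rangle,\qquad|v_{\rm out}\rangle=\sum_j\operatorname{sgn}(c_j)\sqrt{|c_j|/C}\,|j\rangle,\qquad D=\sum_jy_j|j\rangle\langle j|.$$
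Then $\langle v_{\rm out}|D|v_{\rm in}\rangle=1/C$. By Fact 1(a), the unitary $U(\tau)=e^{-i\tau D\otimes R}$ costs time $\tau$.

**Lemma 1 (Linear Bell sampling, after [10]).** *If $\tau\ge0$ and $\tau\|R\|_{(2q+2)}\le1$, then*
$$\Big\|\langle v_{\rm out}|U(\tau)|v_{\rm in}\rangle|\Phi\rangle+\frac{i\tau}{C}\sum_xr_x|x\rangle\Big\|\le2^{-q}.$$

*Proof.* We have $\langle v_{\rm out}|U(\tau)|v_{\rm in}\rangle=C^{-1}\sum_jc_je^{-i\tau y_jR}$. The Taylor terms of degree at most $q$ sum to $-i\tau R/C$. The remainder has Frobenius norm at most $(\tau\|R\|_{(2q+2)})^{q+1}/(q+1)!\le2^{-q}$. ∎

A *coefficient query* is the unitary $|x,z\rangle\mapsto e^{-iz\mu_x}|x,z\rangle$. Here $z$ ranges over a finite set of reals of either sign.

A *batch* is a family of circuits on disjoint registers, started in a product state. Each circuit consists of known operations, evolutions as in Fact 1(a), and $\ell$ coefficient queries. A query that is switched off has $z=0$. Let $(x_{ij},z_{ij})$ be the outcome we would get by measuring the query register of circuit $j$ just before its $i$th query. The *load* of the batch is
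$$\max_i\Big(\sum_j\mathbb Ez_{ij}^2\Big)^{1/2}.$$

**Lemma 2 (Parallel queries).** *Let $\ell,1/\delta\le q^{O(1)}$. Suppose a batch has load at most a known $B$, and its operations other than queries take total time $T_0$. Then it can be run to within trace distance $\delta$ in time $\widetilde O(T_0+B)$.*

*If the circuits end with unitary parts, these parts can also be controlled by one common qubit. The active branch then acquires an extra phase $e^{i\zeta\cdot\mu}$. The random vector $\zeta$ is known to the algorithm and satisfies*
$$\mathbb E\zeta=\sum_{i,j}\mathbb E[z_{ij}e_{x_{ij}}],\qquad\mathbb E\|\zeta-\mathbb E\zeta\|_2^2\le\ell B^2,$$
*where the sum is over the queries in the controlled parts. The error $\delta$ refers to the joint state of the output and $\zeta$.*

*Proof.* Call the $i$th queries of all circuits *layer $i$*. For $i=1,\dots,\ell$ in turn, run a fresh uncontrolled batch up to layer $i$ and measure its query registers. This gives a reference sample $(x'_{ij},z'_{ij})_j$. After these $\ell$ runs, make one complete run.

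In every run after the $i$th, perform layer $i$ as follows. For contents $k=(x_j,z_j)_j$ of the query registers, put
$$Y_k=\sum_j\big(z_j\sigma_{x_j}-z'_{ij}\sigma_{x'_{ij}}\big).$$
Let $\bar Y_k$ be $Y_k$ with its eigenvalues clipped to $[-T/2,T/2]$. Apply Fact 1(b) for time $T$ with the density matrices
$$\rho_k=2^{-n}\Big(I+\frac{\bar Y_k-(\operatorname{tr}\bar Y_k)I}{T}\Big).$$
Since $H$ is traceless, the resulting phase is $e^{-i\operatorname{tr}(\bar Y_kH)}$. In the inactive branch of a controlled layer use $2^{-n}I$, which gives no phase.

Consider the ideal process in which the phase is $e^{-i\operatorname{tr}(Y_kH)}$. There, layer $i$ is exact up to the scalar $\exp(i\sum_jz'_{ij}\mu_{x'_{ij}})$. So the ideal process has the claimed output, with $\zeta=\sum z'_{ij}e_{x'_{ij}}$. The summands are independent, which gives the two moment statements.

In the ideal process, $k$ and the reference sample are independent and identically distributed. By Fact 2 and Markov's inequality, $\|Y_k\|_{(2q)}\le T/4$ except with probability $4\sqrt{8q}\,B/T$. When this bound holds,
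$$\|Y_k-\bar Y_k\|_{(1)}\le\frac T2\operatorname{tr}(2Y_k/T)^{2q}\le T4^{-q},$$
and the real and ideal phases differ negligibly.

Thus one real layer, applied to the ideal state, causes error $O((\sqrt qB/T)^{1/2})$ plus a negligible term. All runs together contain at most $\ell(\ell+1)$ layers. By a hybrid argument, $T=O(\sqrt q\,\ell^4B/\delta^2)$ suffices. The total time is at most $(\ell+1)(T_0+\ell T)$. ∎

Bell sampling favors large coefficients. To keep the load small, we use a test that discards them early.

Given a label $x$ and a time $t$, let $t_i=2^{i-1-q}t$ and prepare $q$ probe qubits in $|+\rangle$. For $i=1,\dots,q$, the *filter* applies $e^{-i\mu_xt_iZ}$ to probe $i$, controlled on all earlier probes being in $|+\rangle$. Each step is one coefficient query with $z\in\{0,\pm t_i\}$. Step $i$ is active with probability
$$d_i(\mu_x)=\prod_{l<i}\cos^2(\mu_xt_l).$$
The filter *passes* if all probes end in $|+\rangle$. This has probability $d(\mu_x):=d_{q+1}(\mu_x)$.

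**Fact 3.** *Let $u$ be real with $|u|t\le(qX)^{O(1)}$. For $i\le q+1$,*
$$u^2t_i^2d_i(u)\le2\min(1,u^2t^2),\qquad u^2d(u)=(1+\text{negligible})\frac{\sin^2ut}{t^2},\qquad u^2|d'(u)|=O(|u|).$$

*Proof.* The double-angle formula gives
$$u^2d_i(u)=\frac{\sin^2ut_i}{t_i^2}\Big(\frac{ut_1}{\sin ut_1}\Big)^2,$$
and $ut_1$ is negligible. This proves the first two claims. Differentiating gives $|(u^2d)'|=O(|u|)$, and $u^2d'=(u^2d)'-2ud$. ∎

Finally, we recall robust phase estimation [20].

**Fact 4.** *Let $|\theta|\le1$. Suppose that for $N=1,2,4,\dots$ we can prepare a state within trace distance $0.01$ of $(|0\rangle+e^{iN\theta}|1\rangle)/\sqrt2$. With $O(q)$ independent preparations per stage, stage $N$ determines $\theta$ to within $1/(2N)$, except with negligible probability.*

*Proof.* Measurements in the $X$ and $Y$ bases give $N\theta$ modulo $2\pi$ to within $1/2$. The previous stage gives $N\theta$ to within $1$, which fixes the multiple of $2\pi$. ∎

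## 3 Coefficient Statistics

Let $\mathcal A$ be the set of nonzero labels outside the support of $\hat H$, so that $r_x=\mu_x$ on $\mathcal A$. In this section we are given $\Lambda$ such that one of the following holds:

- **(A)** $\|R\|\le\Lambda$.
- **(B)** $R$ is $M$-sparse and $\|R\|_{(2Q)}\le\Lambda/2$.

The tester uses (A) with $\hat H=0$. The learner uses (B).

### 3.1 Fourier Statistics

**Theorem 1.** *Let $\nu$ be a finitely supported distribution on $(0,t_*]$. Let $K\ge1$ be a known upper bound on $\sum_{x\in\mathcal A}\min(1,\mu_x^2t_*^2)$. Then*
$$G=\mathbb E_{t\sim\nu}\sum_{x\in\mathcal A}\frac{\sin^2\mu_xt}{t^2}$$
*can be estimated to within $\eta^2$, with negligible failure probability, in total evolution time*
$$\widetilde O\Big(\frac\Lambda{\eta^2}+\frac{\sqrt K}\eta\Big).$$

*Proof.* We treat case (A) here, and Appendix A reduces (B) to it. Since $0\le G\le\Lambda^2$, we may assume $\eta\le\Lambda$.

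**Step 1: an eigenphase containing $G$.** One *copy* consists of a node register, a Bell register, a register holding $t$, and $q$ probes. Put
$$|\omega\rangle=\sum_t\sqrt{\nu(t)}\,|t\rangle|+\rangle^{\otimes q},\qquad\Omega=|v_{\rm in}\rangle|\Phi\rangle|\omega\rangle,\qquad\chi=|v_{\rm out}\rangle\sum_{x\in\mathcal A}r_x|x\rangle|\omega\rangle.$$
Let $\Pi_0$ project onto node state $|v_{\rm out}\rangle$ and labels in $\mathcal A$. Let $V$ run the filter coherently on the range of $\Pi_0$ and act trivially on its complement. Let $\Pi$ be $\Pi_0$ times the projector onto all probes being $|+\rangle$. Define
$$P=V^\dagger\Pi V,\qquad S=2|\Omega\rangle\langle\Omega|-I,\qquad W(\tau,s)=e^{isP}SU(\tau).$$
The factor $e^{isP}=V^\dagger e^{is\Pi}V$ uses $2q$ coefficient queries. We have $P=P\Pi_0$ and $\Pi_0\Omega=0$. By Fact 3,
$$G_0:=\|P\chi\|^2=\sum_{x\in\mathcal A}r_x^2\,\mathbb E_td(\mu_x)$$
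differs negligibly from $G$.

The reflection $S$ has the simple eigenvalue $1$, and its other eigenvalues equal $-1$. So every matrix $W$ with $\|W-S\|<1/2$ has exactly one eigenvalue $\lambda$ within $1/2$ of $1$. This eigenvalue is analytic in $W$ and satisfies $|\lambda-1|\le\|W-S\|$.

For complex $\tau,s$ with $|\tau|\Lambda,|s|\le1/20$, we have $\|W(\tau,s)-S\|\le e^{1/10}-1<1/9$. On this domain $\lambda=e^{i\theta(\tau,s)}$, with $\theta$ analytic and $|\theta|\le1$.

For real parameters let $\psi$ be the corresponding unit eigenvector. First-order perturbation theory gives $\partial_s\theta(\tau,0)=\|P\psi\|^2$. At $s=0$ the eigenvalue equation reads $(\lambda+U)\psi=2\langle\Omega|U\psi\rangle\Omega$. Hence, up to a factor of modulus $1+O(\tau)$,
$$\psi=\Omega+\tfrac{i\tau}2(D\otimes R)\Omega+O(\tau^2).$$
Since $\Pi_0(D\otimes R)\Omega=\chi/C$, we obtain
$$\partial_\tau^2\partial_s\theta(0,0)=\frac{G_0}{2C^2}.$$

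**Step 2: extrapolation.** Let $\alpha=q^{-4}$. For $\mathbf j\in\{0,\dots,q\}^3$ put
$$W_{\mathbf j}=W\big(\alpha(y_{j_1}+y_{j_2})/\Lambda,\ \alpha y_{j_3}\big),\qquad c_{\mathbf j}=c_{j_1}c_{j_2}c_{j_3}.$$
Let $\theta_{\mathbf j}$ and $\psi_{\mathbf j}$ be the eigenphase and eigenvector of $W_{\mathbf j}$. All evolution times here are nonnegative. Also $\|W_{\mathbf j}-S\|\le3\alpha$, so $|\theta_{\mathbf j}|\le5\alpha$.

The function $\theta(\alpha(u_1+u_2)/\Lambda,\alpha u_3)$ is analytic and bounded by $1$ for $|u_i|\le2$. Its Taylor coefficients of total degree $k$ are therefore at most $2^{-k}$. The weights $c_{\mathbf j}$ compute $\partial_1\partial_2\partial_3$ at the origin exactly on monomials of degree at most $q$ in each variable. The other monomials contribute at most $12C^32^{-q}$. Thus
$$\bar\theta:=\sum_{\mathbf j}c_{\mathbf j}\theta_{\mathbf j}=\kappa G_0+\text{negligible},\qquad\kappa=\frac{\alpha^3}{2C^2\Lambda^2}.\tag{1}$$

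**Step 3: preparing the eigenvector with small load.** Fix $\mathbf j$ and drop it from the notation. Starting from $\Omega$, make $q$ Hadamard tests of $W$, and stop at the first nonzero outcome. If all outcomes are zero, we have applied $((I+W)/2)^q$.

The component of $\Omega$ orthogonal to $\psi$ has norm at most $3\alpha$, and each test multiplies it by at most $3\alpha/2$. The modulus of the component along $\psi$ is multiplied by at least $1-3\alpha/2$. So the attempt succeeds with probability at least $1/2$, and then yields $\psi$ up to negligible error.

The circuit for one copy makes up to $q$ attempts and then applies $W$ once more. It has $O(q^3)$ queries, and its other evolutions take time $\widetilde O(1/\Lambda)$. We claim that at each query
$$(\mathbb Ez^2)^{1/2}\le b:=O(q\sqrt K/\Lambda).\tag{2}$$

For a vector $\phi$, let $\|\phi\|_*$ be the largest value of $(\mathbb Ez^2)^{1/2}$ over the $2q$ queries made when $e^{isP}$ is applied to $\phi$. We do not normalize $\phi$, so this is a seminorm. It depends only on $\Pi_0\phi$. It is at most $\|\hat t\phi\|$, where $\hat t$ multiplies by the value in the $t$ register.

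The condition that activates step $i$ of the filter commutes with steps $i,\dots,q$ and with $\Pi$. So it holds with the same probability in $V$ and in $V^\dagger$. Fact 3 then gives
$$\|\chi\|_*^2\le2K,\qquad\|\hat tP\chi\|^2\le2K.$$
For $l\le q+1$, Lemma 1 gives $\Pi_0U^l\Omega=-i(l\tau/C)\chi$ up to negligible error, and $l\tau\le1/\Lambda$. Hence $\|U^l\Omega\|_*$ and $\|\hat tPU^l\Omega\|$ are both $O(\sqrt K/\Lambda)$.

The unitaries $U$ and $\Gamma=e^{isP}U$ commute with $\hat t$, and
$$U\Gamma^k\Omega=U^{k+1}\Omega+(e^{is}-1)\sum_{l=1}^kU\Gamma^{k-l}PU^l\Omega.$$
Since $q|s|\le1$, it follows that $\|U\Gamma^k\Omega\|_*=O(\sqrt K/\Lambda)$ for $k\le q$.

Next, $W\phi=2\langle\Omega|U\phi\rangle\Omega-\Gamma\phi$. So $W^l\Omega$ is a combination of $\Omega,\Gamma\Omega,\dots,\Gamma^l\Omega$ with coefficients of modulus at most $2$. Because $\Pi_0S=-\Pi_0$, we get $\|SUW^l\Omega\|_*=O(q\sqrt K/\Lambda)$ for $l\le q$.

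Every unnormalized input to $W$ during an attempt is a convex combination of the vectors $W^l\Omega$. The final input is such a combination times at most $\sqrt2$. This proves (2).

**Step 4: the mean of the queries.** Treat the vector $\mu$ used by the queries as a variable, holding $R$ fixed. Differentiate $W_{\mathbf j}$ one query at a time and take the expectation in its eigenvector. This gives
$$\nabla_\mu\theta_{\mathbf j}=-\sum_{i=1}^{2q}\mathbb E[z_ie_{x_i}],\tag{3}$$
where $(x_i,z_i)$ are the contents of the query register when $W_{\mathbf j}$ acts on $\psi_{\mathbf j}$. In particular, $\|\nabla_\mu\theta_{\mathbf j}\|_2=O(qb)$.

For $\bar\theta$ we need a sharper bound. Let $\partial$ be the derivative in $\mu$ along any real unit vector. Then $\|\partial P\|\le2t_*$. By Cauchy's estimate for $\lambda$ as a function of $W$, the function $\partial\theta$ is $O(t_*)$ on the domain of Step 1, where it is also analytic. The argument for (1) therefore applies to $\partial\theta$, and gives $\partial\bar\theta=\kappa\,\partial G_0$ up to negligible error.

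At the true $\mu$, Fact 3 gives
$$\|\nabla_\mu G_0\|_2^2=\sum_{x\in\mathcal A}\big(\mu_x^2\,\mathbb E_td'(\mu_x)\big)^2=O(\Lambda^2).$$
Hence
$$\|\nabla_\mu\bar\theta\|_2=O(\kappa\Lambda).\tag{4}$$

**Step 5: the experiment.** Fix $N\le O(1/(\kappa\eta^2))$, and let $n_{\mathbf j}$ be the integer nearest to $Nc_{\mathbf j}$. Prepare $|n_{\mathbf j}|$ copies of $\psi_{\mathbf j}$ and one control qubit in $|+\rangle$. Apply $W_{\mathbf j}$ to each of these copies, controlled on $|1\rangle$ if $n_{\mathbf j}>0$ and on $|0\rangle$ if $n_{\mathbf j}<0$. We run the two signs as two batches, using Lemma 2 with $\delta=10^{-3}$.

There are $\widetilde O(\Lambda^2/\eta^2)$ copies. So $T_0=\widetilde O(\Lambda/\eta^2)$, and by (2) the load is $B=\widetilde O(\sqrt K/\eta)$.

The copies stay in their eigenvectors, and the control acquires the relative phase
$$\sum_{\mathbf j}n_{\mathbf j}\theta_{\mathbf j}+\zeta\cdot\mu=N\bar\theta+O(1/q)+\zeta\cdot\mu.$$
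Here $\zeta$ is the difference of the two known vectors from Lemma 2. By (3), $\mathbb E\zeta=-\sum_{\mathbf j}n_{\mathbf j}\nabla_\mu\theta_{\mathbf j}$ up to negligible error. Using (4),
$$\mathbb E\|\zeta\|_2\le N\|\nabla_\mu\bar\theta\|_2+\widetilde O(b)+\widetilde O(B)=\widetilde O\Big(\frac\Lambda{\eta^2}+\frac{\sqrt K}\eta\Big).$$
If $\|\zeta\|_2$ exceeds $1000$ times this bound, we count the run as an error and output an arbitrary state.

Otherwise we remove the extra phase. Write $\sum_x\zeta_x\sigma_x=\Xi_+-\Xi_-$ with positive and negative parts $\Xi_\pm$. This operator is traceless, so $T':=\operatorname{tr}\Xi_+=\operatorname{tr}\Xi_-\le\|\zeta\|_2$. Apply Fact 1(b) to the control for time $T'$, with $\rho_1\propto\Xi_+$ and $\rho_0\propto\Xi_-$. This gives exactly the relative phase $-\zeta\cdot\mu$.

The control is now within trace distance $0.01$ of $(|0\rangle+e^{iN\bar\theta}|1\rangle)/\sqrt2$. By (1), $|\bar\theta|\le1$. Fact 4 determines $\bar\theta$ to within $\kappa\eta^2/2$, and (1) then gives $G$ to within $\eta^2$. ∎

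### 3.2 Distance to Sparsity

We now express $\Delta_m$ through these statistics. Fix a constant $\gamma\in(0,1/20]$. Let $\xi=\sum_{k\ge1}\xi_k$, where the $\xi_k$ are independent and uniform on $[-\gamma/(2k^2),\gamma/(2k^2)]$. Then $|\xi|\le\gamma$. Define
$$h(u)=\mathbb E\min\big((u+\xi)^2,1\big)-\mathbb E\xi^2,\qquad h_\infty=1-\mathbb E\xi^2.$$
We have $h(u)=u^2$ for $|u|\le1-\gamma$, and $h(u)\ge(1-2\gamma)^2-\gamma^2$ elsewhere. Therefore
$$(1-4\gamma)\min(u^2,1)\le h(u)\le\min(u^2,h_\infty),\qquad h(u)=h_\infty\ \text{ for }|u|\ge1+\gamma.\tag{5}$$

**Lemma 3.** *Let $K_0\ge1$ be a known upper bound on $\sum_{x\in\mathcal A}\min(1,\mu_x^2/a^2)$. Then $\sum_{x\in\mathcal A}a^2h(\mu_x/a)$ can be estimated to within $\eta^2$, with negligible failure probability, in time $\widetilde O(\Lambda/\eta^2+\sqrt{K_0}/\eta)$.*

*Proof.* The second derivative of $\min(u^2,1)$ is a finite even measure. The characteristic function of $\xi$ at frequency $t$ is a product of sinc factors, and at least $\lfloor\sqrt{\gamma|t|/4}\rfloor$ of them have modulus at most $1/2$. By Fourier inversion, $h''(u)=\int_0^\infty2\cos(2ut)w(t)\,dt$ for a continuous function $w$ with $|w(t)|=O(e^{-\Omega(\sqrt t)})$. Since $h(0)=h'(0)=0$, integrating twice gives
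$$h(u)=\int_0^\infty\frac{\sin^2ut}{t^2}\,w(t)\,dt.$$
Truncate at $t=q^2$ and replace the integral by a sufficiently fine Riemann sum. For $|u|\le\Lambda/a$, the error is a negligible multiple of $u^2$, so it remains negligible after summing over labels. Apply Theorem 1 to the normalized positive and negative parts of the sum, with $t_*=q^2/a$ and $K=q^4K_0$. ∎

Let $F_a=\sum_xa^2h(\mu_x/a)$. Let $\mathcal G$ consist of the thresholds $a=(1+\gamma)^i\epsilon\sqrt{\gamma/M}$ for $i=0,1,\dots$, ending with the first one that exceeds a known bound on $\|\mu\|_2$. There are $O(q)$ thresholds.

**Lemma 4.** *For $0\le m\le M$,*
$$(1-8\gamma)\Delta_m^2-\gamma\epsilon^2\le\max_{a\in\mathcal G}\big(F_a-mh_\infty a^2\big)\le\Delta_m^2.$$

*Proof.* By (5), each of the $m$ largest coefficients contributes at most $h_\infty a^2$ to $F_a$. Every other coefficient contributes at most its square. This gives the upper bound.

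Let $u$ be the $(m+1)$st largest magnitude. Take the largest $a\in\mathcal G$ with $(1+\gamma)a\le u$. If there is none, take the smallest element of $\mathcal G$. In both cases $u\le(1+\gamma)^2a$. By (5), the coefficients outside the $m$ largest contribute at least
$$(1-4\gamma)(1+\gamma)^{-4}\Delta_m^2\ge(1-8\gamma)\Delta_m^2.$$
In the first case the $m$ largest contribute exactly $mh_\infty a^2$. In the second case their contribution is nonnegative, and $mh_\infty a^2\le\gamma\epsilon^2$. ∎

## 4 Sparse Hamiltonian Learning

**Problem 1 (Learning the coefficients and truncation errors).** Fix $\beta\in(0,1/2]$. Given an $M$-sparse $H$ with $|\mu_x|\le1$, and $\epsilon\in(0,1]$, output an $M$-sparse vector $\hat\mu$ and numbers $\hat\Delta_0,\dots,\hat\Delta_M$ such that
$$\|\hat\mu-\mu\|_\infty\le\epsilon,\qquad|\hat\Delta_m-\Delta_m|\le\beta\Delta_m+\epsilon\quad\text{for all }m.$$

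The first requirement alone is the learning problem of [1].

**Theorem 2.** *Problem 1 can be solved with probability at least $1-\delta$, using only forward evolution, in total evolution time*
$$T=\widetilde O\Big(\frac{\sqrt M}\epsilon\log\frac1\delta\Big).$$

The learner repeatedly halves $\|R\|_{(2Q)}$. It does so with a nearly unbiased estimate of $R$ built from independent samples, so that Fact 2 controls the error.

**Lemma 5 (Residual estimation).** *Suppose $R$ is $M$-sparse and $\|R\|_{(2Q)}\le\Lambda$. In time $\widetilde O(M/\Lambda)$ we can sample, up to total variation error $q^{-3}$, a vector $\hat r$ such that for every $x$*
$$|\mathbb E\hat r_x-r_x|\le\frac\Lambda{5M},\qquad\operatorname{Var}\hat r_x\le\frac{\Lambda^2}{q^8M},\qquad\Pr[\hat r_x\ne0]\le\frac{q^{10}Mr_x^2}{\Lambda^2}.$$
*Moreover, $\|R-\sum_x\hat r_x\sigma_x\|_{(2Q)}\le\Lambda/2$ except with probability $12/q^2$.*

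*Proof.* We use a batch of $N=q^{10}C^2M$ identical circuits. Each applies Lemma 1 with $\tau=1/\Lambda$ and measures. Up to negligible total variation error, it obtains node state $|v_{\rm out}\rangle$ and label $x$ with probability $r_x^2/(C\Lambda)^2$. If the node state is not $|v_{\rm out}\rangle$, it outputs the weight $w=0$.

Otherwise the circuit draws $t$ with density $1/(Jt)$ on $[t_-,t_+]$, where
$$t_-=\frac1{16M\Lambda},\qquad t_+=\frac{16M}\Lambda,\qquad J=\ln(t_+/t_-).$$
We discretize this law finely enough that the effect is negligible. The circuit then runs the filter with $r_x$ in place of $\mu_x$, which only requires a known phase correction to each query. If the filter fails, it outputs $w=0$.

If the filter passes, the circuit applies $e^{-ir_xtZ}$ to one more probe and measures it in the $Y$ basis. The resulting sign has mean $\sin2r_xt$. The weight $w$ is this sign times $Jt/\ln2$. We output
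$$\hat r=\frac{C^2\Lambda^2}N\sum_{j=1}^Nw_je_{x_j}.$$

By Fact 3, the squared load is at most $2NM/(C\Lambda)^2$. Sampling the labels takes time $N/\Lambda$. Lemma 2 now gives the time bound. A union bound over the circuits gives the bound on $\Pr[\hat r_x\ne0]$.

Up to negligible error, Fact 3 also gives
$$\mathbb E\hat r_x=r_x^2\,\mathbb E[w\mid x]=\frac1{\ln2}\int_{t_-}^{t_+}\frac{\sin^2(r_xt)\sin(2r_xt)}{t^2}\,dt.$$
Over $(0,\infty)$ the integral equals $r_x\ln2$, by Frullani's formula:
$$\int_0^\infty\frac{\sin^2u\,\sin2u}{u^2}\,du=\int_0^\infty\Big(\frac{\sin2u}{2u}-\frac{\sin4u}{4u}\Big)\frac{du}u=\ln2.$$
The omitted ranges contribute at most $r_x^2t_-+1/t_+\le\Lambda/(8M)$. Since $8\ln2>5$, the bias bound follows.

Finally, $r_x^2\,\mathbb E[w^2\mid x]\le2(J/\ln2)^2\le q^2$. So the second moments of the $N$ summands of $\hat r_x$ add up to at most $q^2C^2\Lambda^2/N=\Lambda^2/(q^8M)$. This proves the variance bound. Summing over the support and applying Fact 2,
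$$\mathbb E\Big\|\sum_x(\hat r_x-\mathbb E\hat r_x)\sigma_x\Big\|_{(2Q)}\le\sqrt{8Q}\,\frac{\Lambda}{q^4}\le\frac{3\Lambda}{q^2}.$$
This norm is at most $\Lambda/4$ except with probability $12/q^2$. The bias adds at most $\Lambda/5$. ∎

*Proof of Theorem 2.* It suffices to succeed with probability $2/3$ and with $\operatorname{supp}\hat\mu\subseteq\operatorname{supp}\mu$. Entrywise medians of $O(\log(1/\delta))$ runs then give the theorem. Set $\gamma=\beta/10$.

**Reducing the residual.** Start with $\hat H=0$ and $\Lambda=M$. While $\Lambda>\sqrt M\epsilon$, apply Lemma 5, add $\sum_x\hat r_x\sigma_x$ to $\hat H$, and halve $\Lambda$.

There are at most $q$ rounds. Except with probability $O(1/q)$, they all preserve $\operatorname{supp}\hat H\subseteq\operatorname{supp}H$ and $\|R\|_{(2Q)}\le\Lambda$. At the end, $\sqrt M\epsilon/2<\Lambda\le\sqrt M\epsilon$. The time used is $\widetilde O(\sqrt M/\epsilon)$. From now on $\hat H$ is fixed.

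**The coefficients.** Draw $q$ further vectors $\hat r$. Each entry has bias at most $\epsilon/5$ and variance at most $\epsilon^2/q^8$. By Chebyshev's inequality, a Chernoff bound and a union bound over the support, their entrywise median is within $\epsilon$ of $r$, except with probability $O(q^{-2})$. Add this median to the coefficients of $\hat H$ to get $\hat\mu$.

**Relative estimates on $\mathcal B=\operatorname{supp}\hat H$.** When a label first enters $\mathcal B$, its residual coefficient equals $\mu_x$. By Lemma 5, it enters in a given round with probability at most $q^{10}\mu_x^2/\epsilon^2$, provided the earlier rounds succeeded. By Markov's inequality, with additional failure probability at most $0.01$,
$$\sum_{x\in\mathcal B}\mu_x^{-2}\le100q^{11}M/\epsilon^2.\tag{6}$$

Apply Fact 4 to all $\mu_x$ with $x\in\mathcal B$. Run each stage $N=1,2,4,\dots$ as one batch with error $q^{-3}$. Retire a label once its estimate exceeds $1/(\gamma N)$ in magnitude. Its relative error is then at most $\gamma$.

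A label still present at stage $N$ has $|\mu_x|\le3/(\gamma N)$. So by (6), every stage has load $\widetilde O(\sqrt M/\epsilon)$, and all labels are retired within $O(q)$ stages.

**The truncation errors.** Let $\tilde\mu$ equal these estimates on $\mathcal B$ and equal $\mu$ elsewhere. Then $|\tilde\mu_x-\mu_x|\le\gamma|\mu_x|$ for all $x$. The truncation errors $\tilde\Delta_m$ of $\tilde\mu$ therefore satisfy $|\tilde\Delta_m-\Delta_m|\le\gamma\Delta_m$.

Consider the statistic $F_a$ of $\tilde\mu$. Its terms on $\mathcal B$ are known. For each $a\in\mathcal G$, estimate the remaining sum by Lemma 3 in case (B), with norm parameter $2\Lambda$, $K_0=M$ and $\eta^2=\gamma\epsilon^2$. This takes time $\widetilde O(\sqrt M/\epsilon)$ and gives estimates $\hat F_a$. Set
$$\hat\Delta_m^2=\max\Big\{0,\ \max_{a\in\mathcal G}\big(\hat F_a-mh_\infty a^2\big)\Big\}.$$
By Lemma 4 applied to $\tilde\mu$,
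$$(1-8\gamma)\tilde\Delta_m^2-2\gamma\epsilon^2\le\hat\Delta_m^2\le\tilde\Delta_m^2+\gamma\epsilon^2.$$
Hence $|\hat\Delta_m-\Delta_m|\le10\gamma\Delta_m+\epsilon$. The total failure probability is $0.01+O(1/q)<1/3$. ∎

## 5 Sparsity Testing

**Problem 2 (Sparsity testing).** Fix $\beta\in[0,1)$. Given a traceless $H$ with $\|H\|\le L$, decide whether $\Delta_M\le\beta\epsilon$ or $\Delta_M\ge\epsilon$, promised that one of these holds.

The testing problem of [1] is the case $\beta=0$. We may assume $\epsilon\le L$.

### 5.1 Upper Bound

**Theorem 3.** *Problem 2 can be decided with probability at least $1-\delta$, using only forward evolution, in total evolution time*
$$T=\widetilde O\Big(\Big(\frac{\sqrt M}\epsilon+\frac L{\epsilon^2}\Big)\log\frac1\delta\Big).$$

*Proof.* Set $\gamma=(1-\beta^2)/20$. Go through $a\in\mathcal G$ in decreasing order. Estimate $F_a$ by Lemma 3 in case (A), with $\hat H=0$, $\Lambda=L$, $K_0=2M/\gamma$ and $\eta^2=\gamma\epsilon^2$. Reject as soon as the estimate $\hat F_a$ satisfies
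$$\hat F_a-Mh_\infty a^2>(\beta^2+\gamma)\epsilon^2.\tag{7}$$
Accept if this never happens. There are $O(q)$ calls, and each takes time $\widetilde O(\sqrt M/\epsilon+L/\epsilon^2)$.

Since $H$ need not be sparse, we must check that $K_0$ is a valid bound at every threshold we reach. At the first threshold $a\ge L$, so $\sum_x\min(1,\mu_x^2/a^2)\le1$.

Suppose the estimate at $a$ is accurate and we do not reject. Then $F_a\le Ma^2+\epsilon^2$. Using (5) and $\epsilon^2/a^2\le M/\gamma$, the next threshold $a'=a/(1+\gamma)$ satisfies
$$\sum_x\min\Big(1,\frac{\mu_x^2}{a'^2}\Big)\le\frac{(1+\gamma)^2}{1-4\gamma}\Big(M+\frac M\gamma\Big)\le K_0.$$
By induction, all estimates we make are accurate, except with negligible probability.

If $\Delta_M\le\beta\epsilon$, the upper bound in Lemma 4 shows that (7) never holds. If $\Delta_M\ge\epsilon$, the lower bound gives a threshold at which the left side of (7) is at least $(1-10\gamma)\epsilon^2=(\beta^2+10\gamma)\epsilon^2$. We reject there or earlier. A majority vote reduces the failure probability to $\delta$. ∎

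One run of the tester is summarized below.

> **Algorithm 1: Sparsity testing**
>
> **Input:** forward evolution under $H$, and $M,L,\epsilon,\beta$.
>
> 1. Set $\gamma=(1-\beta^2)/20$.
> 2. For each $a\in\mathcal G$, from largest to smallest:
>    - Estimate $F_a$ to within $\gamma\epsilon^2$ by Lemma 3, with $K_0=2M/\gamma$.
>    - If (7) holds, return FAR.
> 3. Return CLOSE.

### 5.2 Lower Bound

**Theorem 4.** *There is an absolute constant $C_1$ such that the following holds. Let $M\ge C_1$ and $L\ge C_1\epsilon$, and let $n$ be sufficiently large. Every algorithm that decides Problem 2 with $\beta=0$ and success probability $2/3$ has total evolution time*
$$T=\Omega\Big(\frac{\sqrt M}\epsilon+\frac L{\epsilon^2}\Big).$$
*The first term holds even if time reversal is allowed.*

*Proof.* The second term is known. Kale and Kallaugher [10, Theorems 5 and 55], using the ensemble of [11], show that sparsity testing with $\|H\|\le1$ needs forward evolution time $\Omega(1/\epsilon^2)$ when $n$ is large enough. Rescaling $H$ by $L$ gives $\Omega(L/\epsilon^2)$.

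For the first term, let $a=15\epsilon/\sqrt M$ and suppose $T\le1/a$. We may assume the algorithm respects this time bound on every input. Take $M'=\lceil3M/2\rceil$ pairwise anticommuting Pauli operators, which exist for $n\ge M$. Every $H$ supported on them has $\|H\|=\|\mu\|_2$.

Consider the probability density
$$\varrho(u)=\frac3{2\pi}\Big(\frac{\sin u}u\Big)^4.$$
Draw the $M'$ coefficients independently as $\mu_x=au_x$. In the *continuous* ensemble, $u_x$ has density $\varrho$. In the *lattice* ensemble, $u_x=k$ with probability $\varrho(k)$, for $k\in\mathbb Z$.

Fix all coefficients but one, and let $p(u)$ be the acceptance probability when that one equals $au$. For complex $u$, an evolution of duration $t$ has norm at most $e^{a|t||\operatorname{Im}u|}$. So the purified final state $\phi(u)$ is entire, with norm at most $e^{aT|\operatorname{Im}u|}$. Hence $p(u)=\langle\phi(\bar u)|\Pi_{\rm acc}|\phi(u)\rangle$ is entire of exponential type at most $2$, and it is bounded on the real line.

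The product $p\varrho$ has type at most $6<2\pi$ and is $O(u^{-4})$ on the real line. By the Paley–Wiener theorem, its Fourier transform vanishes outside $[-6,6]$. Poisson summation gives
$$\sum_{k\in\mathbb Z}p(k)\varrho(k)=\int p(u)\varrho(u)\,du.$$
The case $p=1$ shows that the lattice law is normalized. Replacing the coefficients one at a time shows that the two ensembles have exactly the same acceptance probability.

In the lattice ensemble, each coefficient is nonzero with probability $1-3/(2\pi)<0.53$. For large $M$, the Hamiltonian is $M$-sparse with probability at least $0.99$.

In the continuous ensemble, $\Pr[|u_x|\le1/6]\le1/(2\pi)$. With probability at least $0.99$, at most $M/3$ coefficients have magnitude at most $a/6$. Deleting any $M$ coefficients then leaves at least $M/6$ of magnitude above $a/6$. So $\Delta_M^2\ge Ma^2/216>\epsilon^2$.

In both ensembles $\mathbb Eu_x^2\le2$, so $\|H\|\le300\epsilon\le L$ with probability at least $0.99$. A correct tester would accept the lattice ensemble with probability above $0.6$ and the continuous ensemble with probability below $0.4$. This is a contradiction. ∎

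The same ensembles show that Theorem 2 is optimal up to logarithmic factors. When $\epsilon\le1/300$, the instances with $\|H\|\le300\epsilon$ have all coefficients bounded by $1$. A solution of Problem 1 with sparsity $M'$ and accuracy $\epsilon/5$ distinguishes $\Delta_M=0$ from $\Delta_M\ge\epsilon$, so it needs time $\Omega(\sqrt M/\epsilon)$.

## Appendix A: Clipping a Sparse Residual

We prove Theorem 1 in case (B). Let $R'$ be $R$ with its eigenvalues clipped to $[-\Lambda,\Lambda]$. By (B), $\|(R/\Lambda)^Q\|_F\le2^{-Q}$. Hence $\|R-R'\|_F\le\Lambda2^{-Q}$.

**Lemma 6.** *Assume (B). Start from $|\Phi\rangle$ and any ancilla state. Apply at most $q+1$ evolutions $U(\tau)$ with $0\le\tau\le1/\Lambda$, possibly controlled by ancillas. Between them, apply contractions that are block diagonal in the Bell label. Then replacing $R$ by $R'$ in the evolutions changes the resulting vector negligibly.*

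*Proof.* We compare both circuits with a third, in which each $U(\tau)$ is replaced by its degree-$q$ Taylor polynomial $\hat U$ in $R$.

For $\phi=\sum_x|x\rangle|\phi_x\rangle$, let $[\phi]=\sum_x\|\phi_x\|$. Block diagonal contractions do not increase $[\phi]$. Since $\tau\|r\|_1\le\sqrt M$, each $\hat U$ increases it by a factor of at most $eM^{q/2}$. Every vector in the third circuit therefore has $[\phi]\le(eM^{q/2})^{q+1}\le2^{q^3}$.

On an eigenspace of $R$ with eigenvalue $u$, the evolutions under $R$ and under $R'$ both differ from $\hat U$ by at most $2^{-q}+4|u/\Lambda|^Q$. For $|u|\le\Lambda$ this is the Taylor remainder. For $|u|>\Lambda$ it holds because $\hat U$ has norm at most $e|u/\Lambda|^q$ there.

Since $\|A|x\rangle\|=\|A\|_F$ for every operator $A$ on the system, one replacement changes a vector $\phi$ of the third circuit by at most
$$2^{-q}\|\phi\|+4\|(R/\Lambda)^Q\|_F\,[\phi]\le2^{-q}\|\phi\|+4\cdot2^{q^3-q^4}.$$
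Induction over the $q+1$ evolutions shows that both circuits stay negligibly close to the third. ∎

Steps 1–4 in the proof of Theorem 1 use only two properties of $R$: that $\|R\|\le\Lambda$, and that $r_x=\mu_x$ on $\mathcal A$. A negligible $\ell^2$ error in the second property changes their conclusions negligibly. So these steps apply to $R'$, with the coefficient queries unchanged. We use $R'$ to define $\theta_{\mathbf j}$ and $\psi_{\mathbf j}$.

One preparation attempt followed by the final $W_{\mathbf j}$ has the form required by Lemma 6, and so does each of its initial segments. Thus, up to negligible error, the actual circuit prepares $\psi_{\mathbf j}$, multiplies it by $e^{i\theta_{\mathbf j}}$, and has the same query distributions as the circuit using $R'$. Since $|z|\le t_*$ and there are $(qX)^{O(1)}$ copies, the load and $\mathbb E\zeta$ also change negligibly. Step 5 then applies as written, which completes the proof of Theorem 1.
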